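\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\title{\LARGE \bf
A short proof of the Cantor--Kantorovich recursion via a splitting of the distance
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the recursion of Banse, Romao, Abate and Jungers for the Kantorovich metric between the word distributions of two Markov chains. Lowering every nonzero Cantor distance by $2^{-(n+1)}$ leaves a pseudometric that ignores the $(n+1)$-th letter, and lowers the optimal cost by $2^{-(n+1)}$ times the total variation distance. The recursion follows at once. The proof needs no induction, greedy construction, duality or formula for transport on trees.

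We also show that the argument reaches beyond tree metrics, and we characterize the distances for which the recursion holds.
\end{abstract}

\section{Introduction}

Finite Markov chains are widely used as abstractions of dynamical systems. To choose between abstractions, one needs a computable measure of how much their outputs differ. For this purpose, Banse, Romao, Abate and Jungers \cite{BRAJ23} compare the distributions of $n$-long output words in the Kantorovich metric built on the Cantor distance.

This paper is about their main theorem \cite[Theorem~1]{BRAJ23}, which gives the exact increase of that metric when $n$ grows by one. Both their algorithm and their metric between Markov chains rest on it. The proof in \cite{BRAJ23}, repeated in \cite{BRAJ25}, uses two exchange lemmas, one for words and one for their prefixes, and then builds a coupling entry by entry.

A shorter known route is to apply the closed formula for transport on a tree at lengths $n$ and $n+1$, and to subtract. Evans and Matsen \cite{EM12} obtain this formula by duality, and other proofs are given in \cite{MV23,SV26}. For ultrametrics, one can write the distance as a sum over the nodes of a tree and show that a single coupling is optimal for all the terms simultaneously. Kloeckner \cite[Lemma~3.1]{Klo15} does so by cyclical monotonicity. Kriege, Giscard and Wilson \cite{KGW16} do so for assignments, by matching greedily from the leaves to the root; theirs is the simplest earlier argument that we know. For stochastic processes, such a coupling is the maximal agreement coupling constructed by V\"ollering \cite{Vol16}.

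Our contribution is a proof in which the tree, the sum over its nodes and the simultaneous optimization all disappear. We split the distance once, and find that the two sides of the recursion, suitably arranged, are the value of the same transport problem. Two classical facts then suffice: common mass may be left in place (see \cite[Chapter~1]{Vil03}), and a coupling of words can be extended by one letter. We prove both in full. What we claim as new is the reduction to these facts, which we have not seen elsewhere.

\paragraph*{Outline} Section~\ref{sec:recursion} presents the recursion and its consequences for Markov chains. Section~\ref{sec:other} treats other distances. The proofs are in the appendix, where the first two subsections make up the entire proof of the main theorem.

\paragraph*{Notations} For a finite alphabet $\mathcal{A}$, we write $\mathcal{A}^n$ for the words of length $n$, and $wa$ for the word $w$ followed by the letter $a$. The set $\mathcal{A}^0$ contains only the empty word. On any set, $\delta(x,y)$ equals $1$ if $x \neq y$ and $0$ otherwise. A \emph{pseudometric} satisfies the axioms of a metric, except that distinct points may be at distance zero.

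\section{The recursion for the Kantorovich metric} \label{sec:recursion}

\subsection{Preliminaries}

Let $\Sigma_1$ and $\Sigma_2$ be Markov chains with states labeled in $\mathcal{A}$, and let $p_i^n$ be the distribution of the first $n$ labels produced by $\Sigma_i$. The only property of these distributions that we use is
\begin{equation} \label{eq:consistent}
   \sum_{a \in \mathcal{A}} p_i^{n+1}(wa) = p_i^n(w), \qquad w \in \mathcal{A}^n.
\end{equation}

\begin{defn}[Cantor distance]
For $x, y \in \mathcal{A}^n$, let $d_B(x,y) = 2^{-l}$ if $x$ and $y$ first differ at position $l \in \{1, \dots, n\}$, and let $d_B(x,x) = 0$.
\end{defn}

A prefix shared by $x, y$ and by $y, z$ is shared by $x, z$. Hence
\begin{equation} \label{eq:ultra}
   d_B(x,z) \leq \max\{d_B(x,y), d_B(y,z)\}.
\end{equation}

\begin{defn}[Transport cost and total variation]
Let $p, q$ be probability distributions on a finite set $X$. A \emph{coupling} of $p$ and $q$ is a nonnegative matrix $\pi$ on $X \times X$ with row sums $p$ and column sums $q$. For $c : X \times X \to \mathbb{R}$, the \emph{$c$-cost} of $\pi$ is $\sum_{x,y} c(x,y)\pi(x,y)$, and $K_c(p,q)$ is the least $c$-cost of a coupling. The \emph{total variation distance} is
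\begin{equation*}
   T(p,q) = 1 - \sum_{x \in X} \min\{p(x), q(x)\}.
\end{equation*}
\end{defn}

The Kantorovich metric of \cite{BRAJ23} is $K = K_{d_B}$. We abbreviate $K_n = K(p_1^n, p_2^n)$ and $T_n = T(p_1^n, p_2^n)$.

\subsection{Splitting the distance}

Our only lemma gives the price of adding a flat fee $\varepsilon$ to every move.

\begin{lem} \label{lem:fee}
Let $\rho$ be a pseudometric on a finite set $X$, and let $\varepsilon \geq 0$. For all probability distributions $p, q$ on $X$,
\begin{equation*}
   K_{\rho + \varepsilon\delta}(p,q) = K_\rho(p,q) + \varepsilon\, T(p,q).
\end{equation*}
\end{lem}

This is a form of the classical fact that common mass may be left in place. Its proof is the usual shortcut argument, which also appears in \cite[Lemma~1]{BRAJ23}. We now state the main theorem, with the case $n = 0$ included.

\begin{thm}[{\cite[Theorem~1]{BRAJ23}}] \label{thm:recursion}
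For a word $w$ of length $k$, let $r(w) = \min\{p_1^k(w), p_2^k(w)\}$. For every $n \geq 0$,
\begin{equation} \label{eq:recursion}
\begin{aligned}
   &K(p_1^{n+1}, p_2^{n+1}) = K(p_1^n, p_2^n) \\
   &\qquad + 2^{-(n+1)} \sum_{w \in \mathcal{A}^n}
   \Big[ r(w) - \sum_{a \in \mathcal{A}} r(wa) \Big].
\end{aligned}
\end{equation}
\end{thm}

The idea is to apply Lemma~\ref{lem:fee} at lengths $n$ and $n+1$ with the \emph{same} fee $\varepsilon = 2^{-(n+1)}$. What remains of the Cantor distance once this fee is removed does not depend on the $(n+1)$-th letter.

\begin{exmp}
Let $\mathcal{A} = \{0,1\}$ and $n = 1$, so that $\varepsilon = 1/4$. On the words $0, 1$ and on the words $00, 01, 10, 11$, the matrices of $d_B - \varepsilon\delta$ are respectively
\begin{equation*}
   \frac14 \begin{pmatrix} 0&1 \\ 1&0 \end{pmatrix}
   \quad \text{and} \quad
   \frac14 \begin{pmatrix} 0&0&1&1 \\ 0&0&1&1 \\ 1&1&0&0 \\ 1&1&0&0 \end{pmatrix}.
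\end{equation*}
The second transport problem is the first with each point duplicated.
\end{exmp}

\begin{rem}
In \cite[Definition~2]{BRAJ23}, the exponent $l$ is described both as the first position of disagreement and as the length of the longest common prefix. The theorem there uses the first meaning, as we do. More generally, one may replace $2^{-l}$ by any positive nonincreasing sequence $\lambda_l$. Our proof, with $\varepsilon = \lambda_{n+1}$, then gives \eqref{eq:recursion} with the factor $\lambda_{n+1}$. This covers the normalizations of \cite{BRAJ25,BAJ25}.
\end{rem}

\subsection{The metric between Markov chains}

Summing the recursion recovers \cite[Theorem~2]{BRAJ23}, whose error bound is $2^{-n}$. It also gives the series of \cite[Theorem~1]{BAJ25} in the present normalization.

\begin{cor} \label{cor:limit}
The limit $d(\Sigma_1, \Sigma_2) = \lim_{n \to \infty} K_n$ exists and equals $\sum_{k \geq 1} 2^{-(k+1)} T_k$. It is a pseudometric on Markov chains labeled in $\mathcal{A}$, and for every $n \geq 0$,
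\begin{equation*}
   0 \leq d(\Sigma_1, \Sigma_2) - K_n \leq 2^{-(n+1)} (1 - T_n).
\end{equation*}
\end{cor}

\section{Application to other distances} \label{sec:other}

Since the proof involves no tree, it applies to other distances. Let $D$ be any metric on a finite set $X$, which plays the role of $\mathcal{A}^n$, and let $\varepsilon > 0$. Writing $ua$ for $(u,a) \in X \times \mathcal{A}$, define
\begin{equation*}
   D^+(ua, vb) = \begin{cases}
      D(u,v) & \text{if } u \neq v, \\
      \varepsilon\, \delta(a,b) & \text{if } u = v.
   \end{cases}
\end{equation*}
For a distribution $p$ on $X \times \mathcal{A}$, let $\bar p$ be its marginal on $X$.

\begin{prop} \label{prop:iff}
Suppose that $|\mathcal{A}| \geq 2$. The recursion
\begin{equation} \label{eq:general}
   K_{D^+}(p,q) = K_D(\bar p, \bar q) + \varepsilon \big[ T(p,q) - T(\bar p, \bar q) \big]
\end{equation}
holds for all probability distributions $p, q$ on $X \times \mathcal{A}$ if and only if $D - \varepsilon\delta$ is a pseudometric.
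\end{prop}

Thus the property used in our proof is also necessary.

\begin{exmp}
On $X = \{0,1\}^2$, let $D$ be the Hamming distance plus $\varepsilon\delta$. Then \eqref{eq:general} holds. The three ways of pairing the four points have total lengths $4 + 2\varepsilon$, $2 + 2\varepsilon$ and $2 + 2\varepsilon$. In a tree metric the two largest would be equal, so the formula for trees does not apply here.
\end{exmp}

\section{Conclusion and further research}

The recursion of \cite{BRAJ23} says that, once a flat fee is removed, the transport problems at two consecutive lengths have the same value. Proposition~\ref{prop:iff} identifies the distances with this property. It remains to be seen whether those that are not ultrametric are useful for refining abstractions.

\begin{thebibliography}{10}

\bibitem{BRAJ23}
A.~Banse, L.~Romao, A.~Abate, and R.~M. Jungers, ``Data-driven abstractions via adaptive refinements and a Kantorovich metric,'' extended version, arXiv:2303.17618, 2023.

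\bibitem{BRAJ25}
A.~Banse, L.~Romao, A.~Abate, and R.~M. Jungers, ``Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric,'' \emph{IEEE Trans. Autom. Control}, 2025, arXiv:2405.08353.

\bibitem{EM12}
S.~N. Evans and F.~A. Matsen, ``The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~74, pp. 569--592, 2012.

\bibitem{MV23}
M.~Mathey-Prevot and A.~Valette, ``Wasserstein distance and metric trees,'' \emph{Enseign. Math.}, vol.~69, pp. 315--333, 2023.

\bibitem{SV26}
G.~Skandalis and A.~Valette, ``On the transportation cost norm on finite metric graphs,'' \emph{Enseign. Math.}, vol.~72, pp. 467--482, 2026.

\bibitem{Klo15}
B.~R. Kloeckner, ``A geometric study of Wasserstein spaces: ultrametrics,'' \emph{Mathematika}, vol.~61, 2015, arXiv:1304.5219.

\bibitem{KGW16}
N.~M. Kriege, P.-L. Giscard, and R.~C. Wilson, ``On valid optimal assignment kernels and applications to graph classification,'' in \emph{Advances in Neural Information Processing Systems}, 2016, arXiv:1606.01141.

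\bibitem{Vol16}
F.~V\"ollering, ``On maximal agreement couplings,'' arXiv:1608.01511, 2016.

\bibitem{Vil03}
C.~Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{BAJ25}
A.~Banse, A.~Abate, and R.~M. Jungers, ``Comparing labeled Markov chains: A Cantor-Kantorovich approach,'' arXiv:2511.18103, 2025.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:fee}}

Every coupling satisfies $\pi(x,x) \leq \min\{p(x), q(x)\}$, so its $\delta$-cost $1 - \sum_x \pi(x,x)$ is at least $T(p,q)$. It therefore suffices to find a $\rho$-optimal coupling with equality for every $x$.

Among the $\rho$-optimal couplings, which form a nonempty compact set, take $\pi$ with the largest trace. If $\pi(x,x) < \min\{p(x), q(x)\}$, there are $y \neq x$ and $z \neq x$, possibly equal, with $t = \min\{\pi(y,x), \pi(x,z)\} > 0$. Subtract $t$ from the entries $(y,x)$ and $(x,z)$, and add $t$ to the entries $(y,z)$ and $(x,x)$. The result is a coupling with a larger trace. Its $\rho$-cost is no larger, since $\rho(y,z) \leq \rho(y,x) + \rho(x,z)$. This contradicts the choice of $\pi$. \qed

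\subsection{Proof of Theorem~\ref{thm:recursion}}

Let $\varepsilon = 2^{-(n+1)}$ and $\rho = \max\{d_B - \varepsilon, 0\}$, on both $\mathcal{A}^n$ and $\mathcal{A}^{n+1}$. As a nondecreasing function of $d_B$, $\rho$ inherits \eqref{eq:ultra}, so it is a pseudometric. Moreover, for $u, v \in \mathcal{A}^n$ and $a, b \in \mathcal{A}$,
\begin{equation} \label{eq:split}
   d_B = \rho + \varepsilon\delta, \qquad \rho(ua, vb) = \rho(u,v).
\end{equation}
The first identity holds at both lengths because distinct words are at distance at least $\varepsilon$. In the second, both sides vanish if $u = v$, and otherwise the first disagreement is at the same position.

By \eqref{eq:consistent} and \eqref{eq:split}, deleting the last letters turns a coupling of $p_1^{n+1}, p_2^{n+1}$ into a coupling of $p_1^n, p_2^n$ with the same $\rho$-cost. Every coupling $\pi$ of $p_1^n, p_2^n$ arises in this way: append letters drawn from their conditional distributions, that is, give $(ua, vb)$ the mass
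\begin{equation*}
   \pi(u,v) \, \frac{p_1^{n+1}(ua)}{p_1^n(u)} \, \frac{p_2^{n+1}(vb)}{p_2^n(v)},
\end{equation*}
read as $0$ when $\pi(u,v) = 0$. Hence
\begin{equation*}
   K_\rho(p_1^{n+1}, p_2^{n+1}) = K_\rho(p_1^n, p_2^n).
\end{equation*}
By Lemma~\ref{lem:fee}, this reads
\begin{equation*}
   K_{n+1} - \varepsilon T_{n+1} = K_n - \varepsilon T_n,
\end{equation*}
which is \eqref{eq:recursion}, since $T_k = 1 - \sum_{w \in \mathcal{A}^k} r(w)$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

By \eqref{eq:consistent}, $\sum_a r(wa) \leq r(w)$, so $0 = T_0 \leq T_1 \leq \dots \leq 1$. As $K_0 = 0$, Theorem~\ref{thm:recursion} gives
\begin{equation*}
   K_n = \sum_{k=1}^n 2^{-k} (T_k - T_{k-1}).
\end{equation*}
The terms of the corresponding series are nonnegative, and those with $k > n$ add up to at most $2^{-(n+1)}(1 - T_n)$. This proves convergence and the error bound. Collecting the coefficient of each $T_k$ gives the stated series. It defines a pseudometric because each $T_k = \frac12 \sum_w |p_1^k(w) - p_2^k(w)|$ does. \qed

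\subsection{Proof of Proposition~\ref{prop:iff}}

Let $\rho = D - \varepsilon\delta$, and put $\rho(ua, vb) = \rho(u,v)$, so that $D^+ = \rho + \varepsilon\delta$ on $X \times \mathcal{A}$. If $\rho$ is a pseudometric on $X$, it is one on $X \times \mathcal{A}$, and the second paragraph of the proof of Theorem~\ref{thm:recursion} gives \eqref{eq:general}.

Conversely, assume \eqref{eq:general}. Take letters $a \neq b$ and points $x, y, z \in X$ with $y \neq x$ and $z \neq x$. Let $p$ be uniform on $\{ya, xa\}$ and $q$ uniform on $\{xb, zb\}$. Then $T(p,q) = 1$ and $T(\bar p, \bar q) = \delta(y,z)/2$. The couplings of $\bar p, \bar q$ are the mixtures of two matchings, so the triangle inequality for $D$ gives $K_D(\bar p, \bar q) = D(y,z)/2$. By \eqref{eq:general},
\begin{equation*}
   K_{D^+}(p,q) = \tfrac12 \rho(y,z) + \varepsilon.
\end{equation*}
Sending $ya$ to $xb$ and $xa$ to $zb$ costs $\frac12[\rho(y,x) + \rho(x,z)] + \varepsilon$. Therefore $\rho(y,z) \leq \rho(y,x) + \rho(x,z)$, an inequality that is trivial when $x \in \{y,z\}$. Finally, $\rho$ is symmetric and vanishes on the diagonal, and the case $y = z$ shows that $\rho \geq 0$. \qed

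\end{document}
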